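\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathtt X}
\newcommand{\Y}{\mathtt Y}
\newcommand{\W}{\mathtt W}
\newcommand{\CC}{\mathtt C}
\newcommand{\HH}{\mathtt H}
\newcommand{\M}{\mathtt M}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\I}{\mathcal I}
\newcommand{\cc}{\mathfrak c}
\newcommand{\hh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Minimax multifunction estimation]{Minimax Multifunction Estimation in a Skorokhod Reflection Problem: the Effective Dimension of the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper determines the minimax rate for estimating the moving convex body of a Skorokhod reflection problem from $N$ independent paths, at every sampling frequency and with no smoothness assumption on the body. The rate is governed by the ratio of the trace of the diffusion matrix to its smallest eigenvalue, which replaces the dimension of the space. It is attained by a convex hull estimator that does not use the coefficients.
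\end{abstract}
\maketitle

\section{Introduction}

Suppose that $N$ animals are tracked during a period $[0,T]$, and that they share a territory $\CC(t)\subset\mathbb R^m$ which changes with time. How accurately can the territory be reconstructed, and how often should the positions be recorded? Following Marie \cite{M24}, each track is modeled by the Skorokhod reflection problem
\begin{equation}\label{SP}
\X_t=x_0+\int_0^tb(\X_s)ds+\int_0^t\sigma(\X_s)d\W_s+\Y_t\in\CC(t),
\qquad -\frac{d\Y}{|d\Y|}(t)\in\mathcal N_{\CC(t)}(\X_t)\quad|d\Y|\text{-a.e.},
\end{equation}
where
\begin{itemize}
\item $\W$ is a Brownian motion in $\mathbb R^m$, the coefficients $b$ and $\sigma$ are Lipschitz continuous, and $\sigma(x)$ is an invertible matrix for every $x$;
\item $\Y$ is continuous, has bounded variation and starts from $0$, and $\mathcal N$ stands for the normal cone;
\item $(\CC,x_0)$ belongs to the class $\mathcal C$ defined as follows: $x_0\in\CC(0)$, each $\CC(t)$ is a convex body contained in a given convex body $K$, and $\dH(\CC(s),\CC(t))\le L|t-s|$ for a given $L>0$.
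\end{itemize}
Independent copies $\X^1,\dots,\X^N$ of $\X$ are observed on $\TT_n:=\{0,\Delta_n,\dots,n\Delta_n\}$, where $\Delta_n:=T/n$. Continuous observation is the case $n=\infty$, with $\TT_\infty:=[0,T]$ and $\Delta_\infty:=0$.

In \cite{M24}, $\X$ is replaced by its projected Euler scheme with a fixed step, and $\CC(t)$ is estimated by the convex hull of the $N$ positions at time $t$. A rate is obtained when $m=1$ and $\sigma$ is constant. When $m>1$ and $\CC$ is decreasing, pointwise consistency is proved, with no rate. The scheme charges the boundary of $\CC(t)$ with a positive probability, which makes it a different statistical model from (\ref{SP}).

For the process itself, the results we know of concern a fixed domain and an isotropic noise. Cholaquidis et al.\ \cite{CFLP16} give polynomial upper bounds from one long path. For smooth planar domains, Van Werde and Sanders \cite{VS24} obtain a polynomial rate at a fixed frequency, whose optimality is left open, and a stretched exponential rate from a continuous record. Guillaume \cite{G26} shows that Brownian capacity determines the time needed to recover the homology of the domain. In these works, as for independent uniform points (see Brunel \cite{B19}), the rates depend only on $m$ and on the regularity of the boundary.

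Our paper solves the minimax problem for (\ref{SP}), and finds that the relevant dimension is not $m$. Set $a:=\sigma\sigma^*$, let $\lambda(x)$ be the smallest eigenvalue of $a(x)$, and consider
\[
D:=\max_{x\in K}\mathfrak d(x)\quad\text{with}\quad\mathfrak d(x):=\frac{\tr a(x)}{\lambda(x)}.
\]
This number need not be an integer. It satisfies $D\ge m$, with equality only for an isotropic noise. Theorem \ref{T1} shows that $\X_t$ gives a mass of order at least $\eps^D$ to every $\eps$-ball centered in $\CC(t)$, whatever the shape of the body. Theorems \ref{T2} and \ref{T3} give matching upper and lower bounds on the risk, logarithms included, for all $N$ and $n$. When $D>2$, the rate goes from $N^{-1/D}$ on a fixed grid to $(\log(N)/N)^{1/(D-1)}$ for a continuous record. For instance, in the plane, replacing $\sigma={\rm diag}(1,1)$ by $\sigma={\rm diag}(1,3)$ changes the best possible rate from continuous records from $\log(N)^2/N$ to $(\log(N)/N)^{1/9}$, even if $\sigma$ is known. Theorem \ref{T4} shows that these exponents persist for bodies of fixed thickness, and Theorem \ref{T5} treats the one-path setting of \cite{CFLP16,VS24}.

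The mechanism is the following. In a sharp corner whose axis is the direction of weakest noise, the strong transverse noise throws the particle against the walls, and each normal push moves it away from the vertex. The distance to the vertex then behaves as a Bessel process of dimension close to $D$. By the monotonicity of the normal cone, no convex body does worse.

Several ingredients have antecedents. The ratio of the trace to the radial coefficient serves as an effective dimension in Meyers and Serrin \cite{MS60}, for elliptic equations without reflection. Varadhan and Williams \cite{VW85} showed that the direction of reflection changes the exponents at the vertex of a planar wedge. The barrier of Lemma \ref{Lbar} refines those of Krylov and Safonov \cite{KS80}, so as to lose nothing in the exponent. The lower bound for discrete data adapts the coupling by change of measure of Wang \cite{W11} to two different domains.

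\medskip\noindent{\bf Notations and basic definitions:}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $B(x,\eps)$ is the closed ball, $\dH$ is the Hausdorff distance, and $(\mathcal F_t)$ is the filtration of $\W$.
\item Since the paths need some time to spread from $x_0$, a time $t_*\in(0,T)$ is fixed, and $\TT_n^*:=\TT_n\cap[t_*,T]$.
\item The positive constants $\cc,\cc',\dots$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $(b,\sigma,K,L,T,t_*)$, and on $\eta$ in Theorem \ref{T4}. They never depend on $N$, $n$, $\CC$ or $x_0$. Except for $\cc_0$, they may change from line to line.
\item For two probability measures, $\hh(P,Q):=1-\int\sqrt{dPdQ}$. Recall from \cite[Section 2.4]{T09} that $\sqrt\hh$ is a distance and that, with the total variation distance and the Kullback--Leibler divergence,
\[
\hh\le{\rm TV},\qquad2\hh\le{\rm KL},\qquad1-{\rm TV}\ge(1-\hh)^2/2.
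\]
\end{itemize}

\section{Main results}

The first theorem concerns the hull $\widehat\CC_N(t):={\rm conv}\{\X_t^1,\dots,\X_t^N\}$ of a single snapshot.

\begin{theorem}\label{T1}
For every $(\CC,x_0)\in\mathcal C$ and $t\in[t_*,T]$,
\begin{equation}\label{small}
\PP(\|\X_t-z\|\le\eps)\gtrsim\eps^D\ ;\quad\forall z\in\CC(t),\ \forall\eps\in(0,1],
\end{equation}
and
\begin{equation}\label{dev}
\PP(\dH(\widehat\CC_N(t),\CC(t))>\eps)\lesssim\exp(-\cc N\eps^D)\ ;\quad\forall\eps>0.
\end{equation}
\end{theorem}

When $n$ is large, it is better to pool neighboring times. For $t\in\TT_n$ and $\tau>0$, consider
\[
\HH(t,\tau):={\rm conv}\{\X_s^i\ ;\ i\le N,\ s\in\TT_n\cap[t-\tau,t]\}.
\]
Let $\widehat\tau(t)$ be the smallest $\tau\in\mathcal W:=\{2^kN^{-2}\ ;\ k\in\mathbb N\}$ such that
\begin{equation}\label{lepski}
\HH(t,\tau')\subset\HH(t,\tau)+B(0,2L\tau')\quad\text{for every $\tau'\in\mathcal W$ with $\tau'\ge\tau$.}
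\end{equation}
This is a rule of Lepski's type \cite{L90}. Set $\widetilde\CC(t):=\HH(t,\widehat\tau(t))$ and, for $t\notin\TT_n$, use the value at the next observation time. The only parameter of the model needed to compute $\widetilde\CC$ is $L$.

To state the rate, note that $D=1$ if $m=1$, and $D\ge2$ otherwise. For $\eps\in(0,1]$, set
\[
\I_n(\eps):=\min\{\eps^D(1+n\eps),\I_\infty(\eps)\}\quad\text{with}\quad
\I_\infty(\eps):=\begin{cases}\eps^{D-1}&\text{if }D>2,\\ \eps/\log(e/\eps)&\text{if }D=2,\\ \sqrt\eps&\text{if }D=1,\end{cases}
\]
and define $r_{N,n}\in(0,1]$ by
\[
N\I_n(r_{N,n})=\ell\quad\text{with}\quad\ell:=1+\log(n\wedge N).
\]
For $D>2$, this means that
\[
r_{N,n}\asymp\begin{cases}
(\ell/N)^{1/D}&\text{if }n\le(N/\ell)^{1/D},\\
(\ell/(nN))^{1/(D+1)}&\text{if }(N/\ell)^{1/D}\le n\le(N/\ell)^{2/(D-1)},\\
(\ell/N)^{1/(D-1)}&\text{if }n\ge(N/\ell)^{2/(D-1)}.
\end{cases}
\]
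For $D=2$ (resp.\ $D=1$), the first two expressions are unchanged, and the rate stops improving when it reaches $\log(N)^2/N$ (resp.\ $(\log(N)/N)^2$).

\begin{theorem}\label{T2}
For every $N\in\mathbb N^*$, $n\in\mathbb N^*\cup\{\infty\}$ and $(\CC,x_0)\in\mathcal C$,
\[
\E\sup_{t\in\TT_n^*}\dH(\widetilde\CC(t),\CC(t))\lesssim r_{N,n}
\quad\text{and}\quad
\E\sup_{t\in[t_*,T]}\dH(\widetilde\CC(t),\CC(t))\lesssim r_{N,n}+\Delta_n.
\]
\end{theorem}

Both bounds are optimal. For $\mathbb S\subset[0,T]$ and $\mathcal C'\subset\mathcal C$, consider the minimax risk
\[
\mathcal R_{N,n}(\mathbb S,\mathcal C'):=\inf_{\check\CC}\sup_{(\CC,x_0)\in\mathcal C'}\E\sup_{t\in\mathbb S}\dH(\check\CC(t),\CC(t)),
\]
where the infimum is over all estimators, including those which use $b$ and $\sigma$.

\begin{theorem}\label{T3}
Assume that
\begin{equation}\label{int}
\mathfrak d(z)=D\quad\text{for some }z\in{\rm int}(K).
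\end{equation}
Then, for every $N\in\mathbb N^*$ and $n\in\mathbb N^*\cup\{\infty\}$,
\[
\mathcal R_{N,n}(\TT_n^*,\mathcal C)\asymp r_{N,n}
\quad\text{and}\quad
\mathcal R_{N,n}([t_*,T],\mathcal C)\asymp r_{N,n}+\Delta_n.
\]
\end{theorem}

Condition (\ref{int}) is automatic when $m=1$, when $\sigma$ is constant, or when the noise is isotropic. The proof of Theorem \ref{T3} uses bodies which get thinner as $N$ grows. The next result shows that the exponents of $r_{N,n}$ owe nothing to this degeneracy, nor to (\ref{int}). Let $\mathcal C_\rho$ be the subclass of $\mathcal C$ in which every $\CC(t)$ contains a ball of radius $\rho$.

\begin{theorem}\label{T4}
For every $\eta>0$, there exists $\rho>0$ such that, for all $N$ and $n$,
\[
\mathcal R_{N,n}(\TT_n^*,\mathcal C_\rho)\gtrsim N^{-\eta}r_{N,n}.
\]
\end{theorem}

Finally, the same dimension governs the estimation of a fixed body from one long path. In particular, in the plane, any anisotropy makes the minimax rate over convex bodies polynomial, in contrast with the stretched exponential rate of \cite{VS24}.

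\begin{theorem}\label{T5}
Assume (\ref{int}) and $D>2$. Let $\mathcal R_N$ be the minimax Hausdorff risk over the constant multifunctions of $\mathcal C$, when one path is observed continuously on $[0,NT]$ with $N\ge2$. Then,
\[
N^{-1/(D-2)}\lesssim\mathcal R_N\lesssim(\log(N)/N)^{1/(D-2)}.
\]
\end{theorem}

\appendix
\section{Proofs}

It is convenient to allow multifunctions defined on $[0,3T]$. The following facts are used throughout.

For a continuous convex-body-valued multifunction, the deterministic Skorokhod problem has a unique solution for every continuous input, and (\ref{SP}) has a pathwise unique strong solution (see \cite{CMR16}, and \cite[Proposition 3.1, Corollary 5.3 and Section 6]{GKV26}). This solution is therefore a Markov process. By the definition of the normal cone,
\begin{equation}\label{mono}
\langle\X_t-y,d\Y_t\rangle\le0\ ;\quad\forall y\in\CC(t).
\end{equation}
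Every $z\in\CC(t_1)$ is the value at $t_1$ of a \emph{selection}, by which we mean an $L$-Lipschitz path such that $z(t)\in\CC(t)$ on $[0,t_1]$. It suffices to run Moreau's sweeping process \cite{M77} backward from $z$.

Set
\[
\psi_\eps(s):=(1+s/\eps^2)^{-D/2}\quad\text{and}\quad G_\eps(\tau):=\int_0^\tau\psi_\eps(s)ds.
\]
A direct integration gives
\begin{equation}\label{green}
\eps^2\lesssim G_\eps(\eps)\asymp\eps^{D+1}/\I_\infty(\eps).
\end{equation}
Moreover, $\eps^D\le\I_n(\eps)\le\sqrt\eps$ and, writing $r:=r_{N,n}$,
\begin{equation}\label{rate}
\eps\mapsto\I_n(\eps)/\sqrt\eps\ \text{ is nondecreasing},\qquad N^{-2}\le r\le(\ell/N)^{1/D}.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Two lemmas are needed. The first one is the source of all our upper bounds. The second one is a variant of the usual cap-covering argument (compare with \cite{B19}).

\begin{lemma}\label{Lbar}
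There exists $\cc_0\ge1$ with the following property. For every $\eps\in(0,1]$, every $t_1\in(0,3T]$ and every selection $z(\cdot)$, there is a continuous nonnegative submartingale $(U_t)_{t\le t_1}$ such that
\begin{enumerate}
\item $U_{t_1}\le\mathbf 1\{\|\X_{t_1}-z(t_1)\|\le\cc_0\eps\}$;
\item $U_t\lesssim\psi_\eps(t_1-t)$;
\item $U_t\gtrsim\psi_\eps(t_1-t)$ whenever $t_1-t\ge t_*/2$ or $\|\X_t-z(t)\|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Lhull}
Let $\mu$ be a probability measure on a convex body $C$ such that $\mu(B(z,\eps))\ge p$ for every $z\in C$. The convex hull $\widehat C_N$ of $N$ independent points with law $\mu$ satisfies
\[
\PP(\dH(\widehat C_N,C)>4\eps)\lesssim e^{-Np/6}.
\]
\end{lemma}

They are proved in Subsubsections \ref{Sbar} and \ref{Shull}. Apply Lemma \ref{Lbar} with $t_1=t$, with $\eps/\cc_0$ in place of $\eps$, and with a selection ending at $z$. Then,
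\[
\PP(\|\X_t-z\|\le\eps)\ge\E U_t\ge U_0\gtrsim\eps^D,
\]
which is (\ref{small}). Lemma \ref{Lhull} gives (\ref{dev}) for $\eps\le4$. Since the distance is at most ${\rm diam}(K)$, the other values of $\eps$ are covered by decreasing $\cc$.

\subsubsection{Proof of Lemma \ref{Lbar}}\label{Sbar}

{\bf Step 1 (radial inequalities).} Let $\mathfrak a$ be the Lipschitz constant of $\lambda$ on $K$ divided by $\min_K\lambda$, and set
\[
R_t:=\|\X_t-z(t)\|\quad\text{and}\quad Q_t:=R_t^2+\mathfrak aR_t^3.
\]
By It\^o's formula,
\[
dQ_t=\alpha_tdt+d\M_t+(2+3\mathfrak aR_t)\langle\X_t-z(t),d\Y_t\rangle,
\]
where $\M$ is a martingale. The last term is nonpositive by (\ref{mono}). Since $\|\dot z\|\le L$ and $a$ is Lipschitz on $K$, there is a constant $\mathfrak b$ such that
\[
\alpha_t\le\tr a(z(t))+\cc R_t\le\lambda(z(t))(D+\mathfrak b\sqrt{Q_t}).
\]
By the choice of $\mathfrak a$,
\[
\frac{d\langle\M\rangle_t}{dt}\ge(2+3\mathfrak aR_t)^2R_t^2\lambda(\X_t)\ge4Q_t(1+\mathfrak aR_t)\lambda(\X_t)\ge4Q_t\lambda(z(t)).
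\]
Consider the deterministic clock $v(t):=\eps^2+\int_t^{t_1}\lambda(z(s))ds$, which is bounded by a constant $\bar v$, and set $D_v:=D+\mathfrak b\sqrt v$. Since $\sqrt Q\le\sqrt v+Q/\sqrt v$, the process $U_t:=u(v(t),Q_t)$ is a submartingale as soon as $u\in C^{1,2}$ is nonincreasing and convex in $Q$, and satisfies
\begin{equation}\label{sub}
(D_v+\mathfrak bQ/\sqrt v)\partial_Qu+2Q\partial_Q^2u-\partial_vu\ge0\quad\text{on }[\eps^2,\bar v]\times\mathbb R_+.
\end{equation}

\noindent{\bf Step 2 (the barrier).} Fix $k_0\ge2(2+D_{\bar v})$, and consider the following functions of $v$:
\[
\eta:=\frac\eps{\sqrt v}\le1,\qquad k:=\frac{k_0}\eta,\qquad\theta:=ve^{-\eta-2\mathfrak b\sqrt v},\qquad A:=\exp\left(-\int_{\eps^2}^v\frac{D_w}{2\theta(w)}dw\right).
\]
Set
\[
u(v,Q):=A\left(1-\frac Q{2k\theta}\right)_+^k.
\]
Since $k\ge6$, this function is $C^{1,2}$, and it is nonincreasing and convex in $Q$. Where $u>0$, write $\zeta:=Q/(2k\theta-Q)$. Then,
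\[
\frac{\partial_Qu}u=-\frac{1+\zeta}{2\theta},\qquad\frac{Q\partial_Qu}u=-k\zeta,\qquad\frac{2Q\partial_Q^2u}u=\frac{k-1}\theta\zeta(1+\zeta),
\]
and, since $k'=k/(2v)$,
\[
\frac{\partial_vu}u=-\frac{D_v}{2\theta}+k\zeta\frac{\theta'}\theta+k'(\zeta-\log(1+\zeta))\le-\frac{D_v}{2\theta}+k\zeta\frac{\theta'}\theta+\frac{k\zeta^2}{4v}.
\]
Moreover, $\theta'/\theta=(1+\eta/2)/v-\mathfrak b/\sqrt v$. So, the left-hand side of (\ref{sub}), divided by $u$, is at least
\[
k\zeta\left[\frac1\theta\left(1-\frac{2+D_v}{2k}\right)-\frac{1+\eta/2}v\right]+\zeta^2\left[\frac{k-1}\theta-\frac k{4v}\right].
\]
Both brackets are nonnegative, because $1/\theta\ge(1+\eta)/v$, $(2+D_v)/(2k)\le\eta/4$ and $(1+\eta)(1-\eta/4)\ge1+\eta/2$. This proves (\ref{sub}).

\medskip\noindent{\bf Step 3 (conclusion).} At $t=t_1$, one has $A=1$ and $2k\theta\le2k_0\eps^2$, which gives (1) with $\cc_0=\sqrt{2k_0}$. Next, $\theta\asymp v$ and
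\[
\left|\frac{D_v}{2\theta}-\frac D{2v}\right|\lesssim\eps v^{-3/2}+v^{-1/2}.
\]
The integral of the right-hand side over $[\eps^2,\bar v]$ is bounded. Thus $A(v(t))\asymp(\eps^2/v(t))^{D/2}\asymp\psi_\eps(t_1-t)$, which gives (2). In both cases of (3), $Q_t\le\cc\,\theta(v(t))$ with $\cc$ independent of $k_0$. Taking also $k_0\ge\cc$, and using $1-y\ge e^{-2y}$ on $[0,1/2]$, we get $U_t\ge e^{-\cc}A(v(t))$.\qed

\subsubsection{Proof of Lemma \ref{Lhull}}\label{Shull}

For a unit vector $v$, let $x_v$ maximize $\langle\cdot,v\rangle$ on $C$, and set ${\rm cap}(v,s):=\{x\in C:\langle x_v-x,v\rangle\le s\}$. Say that $v$ has type $k\in\mathbb N^*$ if the diameter of ${\rm cap}(v,\eps)$ belongs to $[(k-1)\eps,k\eps)$. In this case ${\rm cap}(v,\eps)$ contains at least $k/3$ points at mutual distances at least $3\eps$, so that $\mu({\rm cap}(v,2\eps))\ge kp/3$.

Let $\mathcal V_k$ be a maximal $1/(2k)$-separated set of vectors of type $k$. It has at most $(5k)^m$ elements. We may assume that $Np\ge1$. The probability that one of the sets ${\rm cap}(v,2\eps)$, $v\in\bigcup_k\mathcal V_k$, contains no sample point is then at most
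\[
\sum_{k\ge1}(5k)^me^{-Npk/3}\lesssim e^{-Np/6}.
\]
Assume that they all contain one. Given a unit vector $u$ of type $k$, choose $v\in\mathcal V_k$ with $\|u-v\|\le1/(2k)$. For $x\in C$ and $s:=\langle x_v-x,v\rangle$, convexity gives $\|x_v-x\|\le k(\eps\vee s)$, and so
\[
|\langle x_v-x,u\rangle-s|\le(\eps\vee s)/2.
\]
Hence $\langle x_v-\cdot,u\rangle$ is at least $-\eps/2$ on $C$, and at most $3\eps$ on ${\rm cap}(v,2\eps)$. The support functions of $C$ and $\widehat C_N$ therefore differ by at most $4\eps$ at every $u$.\qed

\subsection{Proof of Theorem \ref{T2}}

The gain from pooling is quantified by the following lemma, proved in Subsubsection \ref{Shit}.

\begin{lemma}\label{Lhit}
Consider $t\in\TT_n^*$, $\eps\in(0,1]$, $\tau\in(0,t_*/2]$ and a selection $z(\cdot)$. Then,
\[
\PP(\exists s\in\TT_n\cap[t-\tau,t]:\|\X_s-z(s)\|\le\cc_0\eps)\gtrsim\eps^D\frac{\Delta_n+\tau}{\Delta_n+\eps^2+G_\eps(\tau)}.
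\]
For $\tau=\eps$, the right-hand side is $\gtrsim\I_n(\eps)$.
\end{lemma}

\noindent{\bf Step 1 (the selection rule).} Assume that $\CC(t)\subset\HH(t,\tau)+B(0,L\tau)$ for some $\tau\in\mathcal W$. Since $\HH(t,\tau')\subset\CC(t)+B(0,L\tau')$ for every $\tau'$, the window $\tau$ satisfies (\ref{lepski}), and so $\widehat\tau(t)\le\tau$. Using (\ref{lepski}) for $\widehat\tau(t)$, we get $\dH(\widetilde\CC(t),\CC(t))\le3L\tau$. Consequently, for $\eps\ge N^{-2}$ and a fixed large constant $\cc''$, the loss on $\TT_n^*$ is $\lesssim\eps$ on the event
\[
\Omega_\eps:=\{\forall t\in\TT_n^*,\ \CC(t)\subset\HH(t,2\eps)+B(0,\cc''\eps)\}.
\]

\noindent{\bf Step 2 (deviations).} Let us show that, for $\eps=Ar$ with $A\ge1$,
\begin{equation}\label{tail}
\PP(\Omega_\eps^c)\lesssim\exp((\cc'-\cc\sqrt A)\ell).
\end{equation}
We may assume that $\eps\le1\wedge(t_*/2)$, since otherwise $\Omega_\eps$ is certain for $\cc''$ large enough.

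If $n\le N^{1/(2D)}$, then $nr\le2$ by (\ref{rate}), and so $\ell\le3Nr^D$. By (\ref{dev}), $\PP(\Omega_\eps^c)\lesssim n\exp(-\cc A\ell)$, and $n\le e^\ell$.

If $n>N^{1/(2D)}$, then $\log N\lesssim\ell$. Cover $[t_*,T]$ by consecutive closed intervals of length $\eps$. In each interval which meets $\TT_n^*$, take the first point $t'$ of $\TT_n^*$, and an $\eps$-net of $\CC(t')$. This gives $\lesssim\eps^{-m-1}\le N^{2m+2}$ pairs $(t',z)$. For each of them, by Lemma \ref{Lhit} and (\ref{rate}), the probability that $\HH(t',\eps)$ misses $B(z,(\cc_0+L)\eps)$ is at most
\[
\exp(-\cc N\I_n(\eps))\le\exp(-\cc\sqrt A\ell).
\]
If none of these balls is missed, then $\Omega_\eps$ occurs. This proves (\ref{tail}).

\medskip\noindent{\bf Step 3 (conclusion).} Since $\ell\ge1$, integrating (\ref{tail}) over the large values of $A$ gives the first bound. The second one follows because $\CC$ is $L$-Lipschitz.

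\subsubsection{Proof of Lemma \ref{Lhit}}\label{Shit}

Set $\bar\Delta:=\Delta_n\lceil\eps^2/\Delta_n\rceil$, or $\bar\Delta:=\eps^2$ if $n=\infty$. For $0\le k\le\tau/\bar\Delta$, let $U^k$ be the submartingale of Lemma \ref{Lbar} with terminal time $s_k:=t-k\bar\Delta\in\TT_n$. Let $S$ be the earliest of these times at which $\|\X-z\|\le\cc_0\eps$, with $S=\infty$ if there is none. Since $s_k\ge t_*/2$, and since $U^k_{s_k}=0$ on $\{S>s_k\}$, optional stopping gives
\[
\eps^D\left(1+\frac\tau{\bar\Delta}\right)\lesssim\sum_kU_0^k\le\E\sum_kU^k_{S\wedge s_k}\lesssim\PP(S<\infty)\sum_{0\le k\le\tau/\bar\Delta}\psi_\eps(k\bar\Delta).
\]
The last sum is at most $1+G_\eps(\tau)/\bar\Delta$, and $\Delta_n\le\bar\Delta\le\Delta_n+\eps^2$. This proves the inequality. The last assertion follows from (\ref{green}).\qed

\subsection{Proofs of Theorems \ref{T3} and \ref{T4}}

The hypotheses to be tested are cones whose tips are cut off from time to time. Fix a point of ${\rm int}(K)$, taken as the origin, and a unit eigenvector $\mathbf e$ of $a(0)$ for $\lambda_0:=\lambda(0)$. Fix a small constant $R_0\le1$ such that $B(0,R_0)\subset K$. For $\xi\in(0,1/2]$, consider the convex cone
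\[
\Gamma:=\{x:\langle x,\mathbf e\rangle\ge(1-\xi^2/2)\|x\|\}=\{x:\|x-\|x\|\mathbf e\|\le\xi\|x\|\}.
\]
Since $\mathbf e$ is in the kernel of $a(0)-\lambda_0{\rm Id}$, one has $\langle x,a(0)x\rangle\le\lambda_\xi\|x\|^2$ on $\Gamma$, where $\lambda_\xi:=\lambda_0+\|a(0)\|_{\rm op}\xi^2$. Set
\[
d_\xi:=\tr a(0)/\lambda_\xi,\quad\text{so that}\quad\mathfrak d(0)-\cc\xi^2\le d_\xi\le D.
\]
From now on, $\eps$ is smaller than a small constant; in particular $\eps\le R_0/4$. No constant in the two lemmas below depends on $\xi$. For an $L$-Lipschitz function $h:[0,3T]\to[0,\eps]$, consider
\[
\CC_h(t):=\{x\in\Gamma:\|x\|\le R_0,\ \langle x,\mathbf e\rangle\ge h(t)\}\quad\text{and}\quad x_0:=R_0\mathbf e/2.
\]
The Hausdorff distance between two such bodies is the difference of their cutting levels, as one sees by moving points along $\mathbf e$. So, $(\CC_h,x_0)\in\mathcal C$. The part which is cut off lies in $B(0,2\eps)$.

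For the solution of (\ref{SP}) in $\CC_h$, let $\Lambda$ be the positive part of the measure $\langle\X_t,d\Y_t\rangle$. By (\ref{mono}), applied to multiples of $\X_t$,
\begin{equation}\label{support}
\begin{array}{l}
\text{$\Lambda$ is carried by the times at which $\langle\X_t,\mathbf e\rangle=h(t)>0$,}\\
\text{and the negative part by those at which $\|\X_t\|=R_0$.}
\end{array}
\end{equation}

\begin{lemma}\label{Lcone}
Let $\X$ solve (\ref{SP}) in $\CC_h$, from any starting point, and consider $0\le s\le t\le3T$.
\begin{enumerate}
\item For every $\varrho\in(0,1]$,
\[
\PP(\|\X_t\|\le\varrho\,|\,\mathcal F_s)\lesssim\varrho^{d_\xi}(t-s+\|\X_s\|^2)^{-d_\xi/2}.
\]
\item For every $\tau>0$ such that $t+2\tau\le3T$,
\[
\PP\Big(\min_{[t,t+\tau]}\|\X\|\le2\eps\,\Big|\,\mathcal F_s\Big)\lesssim\frac{\tau\eps^{d_\xi}}{G_\eps(\tau)}(t-s+\|\X_s\|^2)^{-d_\xi/2}.
\]
\item If $\X_0=x_0$, then $\E\Lambda(J)\lesssim\eps^{d_\xi+2}$ for every interval $J$ of length at most $\eps^2$.
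\end{enumerate}
\end{lemma}

Now, set $p:=\Delta_n\lceil2\sqrt\eps/\Delta_n\rceil$, or $p:=2\sqrt\eps$ if $n=\infty$. Let $c_1<\dots<c_M$ be the points of $T-2p\mathbb N$ lying in $[t_*,T]$. They belong to $\TT_n^*$, and the \emph{blocks} $[c_k-p,c_k+p]$ lie in $[0,2T]$. The observations are prolonged up to $T+p$, which can only decrease the minimax risk. For $\omega\in\{0,1\}^M$, consider the multifunction $\CC_h$ with
\[
h=\sum_{k=1}^M\omega_kh_k\quad\text{and}\quad h_k(t):=(\eps-L|t-c_k|)_+.
\]
The support of $h_k$ lies in the $k$-th block, at distance at least $\sqrt\eps$ from its ends. Let $P_k^\iota(x)$ be the law of the observations of one path in this block, given its position $x$ at time $c_k-p$, when $\omega_k=\iota$. Set $\hh_k(x):=\hh(P_k^0(x),P_k^1(x))$.

\begin{lemma}\label{Lhell}
Assume that $d_\xi\ge D-1/8$. Then $\hh_k(\cdot)\le1/2$, and
\[
\bar\hh:=\max_{k,\omega}\E_\omega\hh_k(\X_{c_k-p})\lesssim\eps^{d_\xi-D}\log(1/\eps)\I_n(\eps).
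\]
If $\mathfrak d(0)=D$ and $\xi=\eps^{D+9}$, then $\bar\hh\lesssim\I_n(\eps)$.
\end{lemma}

These lemmas are proved in Subsubsections \ref{Scone} and \ref{Shell}. The theorems follow in three steps.

\medskip\noindent{\bf Step 1 (a testing bound).} Let us show that
\begin{equation}\label{test}
8N\bar\hh\le1+\log M
\end{equation}
forces a risk of at least $\eps/28$ on $\TT_n^*$. Draw $\omega$ uniformly, and generate the data block after block. Given the positions $x^1,\dots,x^N$ at time $c_k-p$, set $\Pi^\iota:=\bigotimes_iP_k^\iota(x^i)$, and let $\pi_k$ be the mass of $\Pi^0\wedge\Pi^1$. With probability $\pi_k$, declare the block \emph{silent} and draw its data from the normalized measure $\Pi^0\wedge\Pi^1$. Otherwise, draw them from the normalized measure $\Pi^{\omega_k}-\Pi^0\wedge\Pi^1$. By the Markov property, the data have the right law.

Flipping the coordinate of $\omega$ at the first silent block leaves the data unchanged and preserves the joint law. It also moves one of the bodies $\CC_h(c_k)$ by $\eps$. By the triangle inequality, the Bayes risk is at least $\mathfrak p\eps/2$, where $\mathfrak p$ is the probability that some block is silent.

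Since $\hh_k\le1/2$,
\[
\pi_k\ge\frac12\prod_{i=1}^N(1-\hh_k(x^i))^2\ge\frac12e^{-4Z_k}\quad\text{with}\quad Z_k:=\sum_{i=1}^N\hh_k(x^i).
\]
By (\ref{test}) and Markov's inequality, $M^{-1}\sum_kZ_k\le(1+\log M)/4$ with probability at least $1/2$. On this event, Jensen's inequality gives $\sum_k\pi_k\ge1/(2e)\ge1/6$. Therefore,
\[
\mathfrak p=\E\sum_k\pi_k\mathbf 1\{\text{no silent block before the $k$-th}\}\ge\frac16\left(\frac12-\mathfrak p\right),
\]
that is, $\mathfrak p\ge1/14$.

\medskip\noindent{\bf Step 2 (choice of the parameters).} If $\eps\le r$, then $M\gtrsim n\wedge\eps^{-1/2}\gtrsim n\wedge N^{1/(4D)}$ by (\ref{rate}). Since also $M\ge1$, this gives $1+\log M\gtrsim\ell$.

For Theorem \ref{T3}, put the origin at the point given by (\ref{int}), and take $\eps=\gamma r$ and $\xi=\eps^{D+9}$. By Lemma \ref{Lhell} and (\ref{rate}), $N\bar\hh\lesssim\sqrt\gamma\ell$. So, (\ref{test}) holds for a small constant $\gamma$, and $\mathcal R_{N,n}(\TT_n^*,\mathcal C)\gtrsim r$.

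For Theorem \ref{T4}, set $\eta':=(1/8)\wedge(\eta/16)$. Since $\mathfrak d$ is continuous, the origin and $\xi$ can be fixed so that $d_\xi\ge D-\eta'$. All the bodies then contain a ball $B(x_0,\rho)$ with $\rho$ independent of $N$ and $n$. For $\eps=\gamma N^{-\eta}r$,
\[
N\bar\hh\lesssim N\eps^{-2\eta'}\I_n(\eps)\le(\gamma N^{-\eta})^{1/2-2\eta'}N^{4\eta'}\ell\le\gamma^{1/4}\ell,
\]
and (\ref{test}) holds again for a small constant $\gamma$. This proves Theorem \ref{T4}.

\medskip\noindent{\bf Step 3 (the term $\Delta_n$).} Assume that $n<\infty$, and set $\Delta':=(1-t_*/T)\Delta_n$. Let $f$ be an $L$-Lipschitz tent function supported in $[T-\Delta',T-\Delta'/2]$, whose height is $\asymp\Delta_n$ and at most $R_0/2$. Compare the multifunctions $B(0,\varrho)$ and $B(f(t)\mathbf e,\varrho)$, with $\varrho\le R_0/2$ and paths starting from $0$.

The two solutions agree up to $T-\Delta'$, and they are within $2\varrho$ of each other at time $T-\Delta'/2$. From this time on, the domains coincide. The coupling of Subsubsection \ref{Shell} (Inequality (\ref{moment}) with $\beta=2$ and $\Lambda=0$) then bounds the Kullback--Leibler divergence between the two laws of the data by $\cc N\varrho^2/\Delta_n$. Letting $\varrho\to0$ in Le Cam's two-point bound gives $\mathcal R_{N,n}([t_*,T],\mathcal C)\gtrsim\Delta_n$. With Step 2 and Theorem \ref{T2}, this proves Theorem \ref{T3}.

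\subsubsection{Proof of Lemma \ref{Lcone}}\label{Scone}

(1) Set $R:=\|\X\|$ and $Q:=R^2-2R^3/(3R_0)\in[R^2/3,R^2]$. The reflection term in $dQ$ is $2(1-R/R_0)\langle\X,d\Y\rangle$, which is nonnegative by (\ref{support}). The drift of $Q$ is at least $\lambda_\xi(d_\xi-\mathfrak b\sqrt Q)$ for some constant $\mathfrak b$. For $R_0$ small enough, the density of its quadratic variation is
\[
4(1-R/R_0)^2\langle\X,a(\X)\X\rangle\le4Q(1-R/R_0)(\lambda_\xi+\cc R)\le4\lambda_\xi Q.
\]
For $v\ge\varrho^2$, set $\theta:=ve^{2\mathfrak b\sqrt v}$ and
\[
u(v,Q):=Ae^{-Q/(2\theta)}\quad\text{with}\quad A:=\exp\left(-\int_{\varrho^2}^v\frac{d_\xi-\mathfrak b\sqrt w}{2\theta(w)}dw\right).
\]
This function is decreasing and convex in $Q$, and
\[
\Big(d_\xi-\mathfrak b\sqrt v-\frac{\mathfrak bQ}{\sqrt v}\Big)\partial_Qu+2Q\partial_Q^2u-\partial_vu=\frac{Qu}{2\theta^2}\Big(1+\frac{\mathfrak b\theta}{\sqrt v}-\theta'\Big)\le0.
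\]
So, $s\mapsto u(\varrho^2+\lambda_\xi(t-s),Q_s)$ is a supermartingale. Its terminal value is at least $e^{-1/2}$ on $\{R_t\le\varrho\}$. For bounded $v$, one has $\theta\asymp v$ and $A\asymp(\varrho^2/v)^{d_\xi/2}$, and thus $u(v,Q)\lesssim\varrho^{d_\xi}(v+Q)^{-d_\xi/2}$. This proves (1).

(2) Let $S$ be the first time from $t$ on at which $\|\X\|\le2\eps$. Apply Lemma \ref{Lbar} with $3\eps$ in place of $\eps$ and with the constant selection $\eps\mathbf e$. On $\{S\le t_1\}$, optional stopping gives $\PP(\|\X_{t_1}\|\le4\cc_0\eps\,|\,\mathcal F_S)\gtrsim\psi_\eps(t_1-S)$. Hence,
\[
G_\eps(\tau)\PP(S\le t+\tau\,|\,\mathcal F_s)\lesssim\int_t^{t+2\tau}\PP(\|\X_{t_1}\|\le4\cc_0\eps\,|\,\mathcal F_s)dt_1,
\]
and (1) concludes.

(3) Apply It\^o's formula on $J$ to $\eps^2(1-R^2/(9\eps^2))_+^3$. This process is bounded by $\eps^2\mathbf 1\{R\le3\eps\}$, and its drift by $\cc\mathbf 1\{R\le3\eps\}$. By (\ref{support}), its reflection term is at most $-\cc'd\Lambda$. It remains to take expectations and to use (1) with $s=0$.\qed

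\subsubsection{Proof of Lemma \ref{Lhell}}\label{Shell}

Note that $\eps^{d_\xi}\asymp\eps^D$ when $\mathfrak d(0)=D$ and $\xi=\eps^{D+9}$. The law of the position at time $c_k-p$ does not depend on $\omega_k$. So, let $(\X',\Y')$ be the solution for some $\omega$ with $\omega_k=1$, and let $\Lambda$ be the associated measure.

\medskip\noindent{\bf Step 1 (paths which avoid the tip).} If $\X'$ avoids $B(0,2\eps)$ on the support of $h_k$, then it coincides on the block with the solution for $\omega_k=0$. Apply Lemma \ref{Lcone}.(2) to this support, of length $\tau=2\eps/L$. With $s=c_k-p$, and since $G_\eps(\tau)\gtrsim\tau\eps^{D/2}$, we get $\hh_k(\cdot)\lesssim\eps^{3d_\xi/4-D/2}\le\eps^{1/8}$. So, $\hh_k(\cdot)\le1/2$ for small $\eps$. With $s=0$, and by (\ref{green}),
\[
\bar\hh\lesssim\eps^{d_\xi-D}\I_\infty(\eps).
\]
It remains to prove the bounds with $\eps^D(1+n\eps)$ in place of $\I_n(\eps)$, for $n<\infty$. In other words, a visit to the tip between two observation times must be shown to leave almost no trace.

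\medskip\noindent{\bf Step 2 (the coupling).} Call \emph{cell} a closed interval between two consecutive observation times of the block, and write $s=s(t)$ for the time remaining until the end of the current cell. A cell is \emph{active} if it meets the support of $h_k$; there are $\lesssim1+n\eps$ active cells. Let $\vartheta$ be the first time, in an active cell, at which $s\le\eps^2$ and $\|\X'\|\le2\eps$. By Lemma \ref{Lcone}.(2) with $\tau=\eps^2$,
\begin{equation}\label{fail}
\PP(\vartheta<\infty)\lesssim(1+n\eps)\eps^{d_\xi}.
\end{equation}
Let $(\X,\Y)$ solve (\ref{SP}) in the uncut body $\Gamma\cap B(0,R_0)$, from $\X'_{c_k-p}$, with the same Brownian motion and the additional drift
\[
\mathbf u_t:=\frac\kappa s\delta_t\mathbf 1\{t<\vartheta\},\quad\text{where}\quad\delta:=\X'-\X
\]
and $\kappa\ge4$ is a large constant. Away from the end of a cell, this drift is bounded and Lipschitz in $\X$, so $\X$ is obtained by the usual Picard iteration.

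By (\ref{mono}), $\langle\delta,d\Y\rangle\ge0$. Likewise, $\langle\delta,d\Y'\rangle\le0$ unless $\X'$ is on the cutting hyperplane and $\X\notin\CC_h(t)$. In that case both points are in $B(0,2\eps)$, and $\X+\X'\in\CC_h(t)$, so that $\langle\X,d\Y'\rangle\ge0$. Therefore,
\[
\langle\delta,d\Y'-d\Y\rangle\le\mathbf 1\{\|\delta\|\le4\eps\}d\Lambda.
\]
Take $\beta\in\{2,5/2\}$. Before $\vartheta$, the drift of $\|\delta\|^\beta$ is at most $(\cc-\beta\kappa/s)\|\delta\|^\beta$, because $b$ and $\sigma$ are Lipschitz. So, for $\kappa$ large enough,
\begin{equation}\label{moment}
d\left(\frac{\|\delta\|^\beta}{s^{\beta/2}}\right)+\frac{\|\delta\|^\beta}{s^{\beta/2+1}}dt\le\cc\frac{\eps^{\beta-2}}{s^{\beta/2}}d\Lambda+d\M,
\end{equation}
where $\M$ is a martingale away from the end of the cell.

Consider a cell $J$ at the beginning of which $\delta=0$ unless $\vartheta$ has already occurred. Before $\vartheta$, the measure $\Lambda$ does not charge $\{s\le\eps^2\}$. By (\ref{moment}) and Lemma \ref{Lcone}.(3),
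\begin{equation}\label{cost}
\E\int_J\frac{\|\delta\|^\beta}{s^{\beta/2+1}}\mathbf 1\{t<\vartheta\}dt\lesssim\eps^{d_\xi}\sum_{1\le l\le T/\eps^2}l^{-\beta/2},
\end{equation}
and the left-hand side vanishes if $J$ is not active. With $\beta=2$, this shows that $\int_J\|\mathbf u\|^2dt<\infty$. Hence the input of the Skorokhod problem, and then $\X$, extend continuously to the end of $J$. Since $1/s^2$ is not integrable, $\delta=0$ there unless $\vartheta$ has occurred. By induction, the construction and (\ref{cost}) hold on every cell, and $\X=\X'$ at all the observation times of the block on $\{\vartheta=\infty\}$.

Let $\widetilde P(x)$ be the law of the observations of $\X$, given the starting point $x$. Then
\[
\hh_k(x)\le2{\rm TV}(P_k^1(x),\widetilde P(x))+{\rm KL}(\widetilde P(x)\,|\,P_k^0(x)).
\]
By Girsanov's theorem (after localization), the last term is at most the conditional expectation of $\frac12\int\|\sigma(\X)^{-1}\mathbf u\|^2dt$. Thus,
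\begin{equation}\label{hell}
\E\hh_k(\X'_{c_k-p})\lesssim\PP(\vartheta<\infty)+\sum_{J\text{ active}}\E\int_J\frac{\|\delta\|^2}{s^2}\mathbf 1\{t<\vartheta\}dt.
\end{equation}
By (\ref{fail}) and (\ref{cost}), this is $\lesssim(1+n\eps)\eps^{d_\xi}\log(1/\eps)$, which proves the first bound of the lemma.

\medskip\noindent{\bf Step 3 (a Lyapunov function).} Assume from now on that $\mathfrak d(0)=D$ and $\xi=\eps^{D+9}$. The logarithm is removed by using that the walls of a thin cone bring the two paths together. With $R:=\|\X\|$ and $R':=\|\X'\|$, set
\[
w:=R'-R,\qquad q:=R'^2-R^2,\qquad S:=R^2+R'^2+\eps^2,\qquad F:=q^2S^{-3/4},
\]
as well as $y:=(R+R')^2/S\in[0,2]$ and $\chi:=\mathbf 1\{R'\le3\eps\}$. Note that $F=yw^2S^{1/4}$, and that $y\ge9/10$ if $R+R'\ge3\eps$. So,
\begin{equation}\label{compare}
w^2S^{1/4}\le2F+\cc\eps^{5/2}\chi.
\end{equation}
Let us bound the three finite-variation terms of $dF$ before $\vartheta$.

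\emph{Reflection.} The derivatives of $F$ with respect to $R^2$ and $R'^2$ are
\[
-qS^{-3/4}\left(2+\frac{3q}{4S}\right)\quad\text{and}\quad qS^{-3/4}\left(2-\frac{3q}{4S}\right),\quad\text{with }|q|\le S.
\]
One has $q\le0$ when $R=R_0$, $q\ge0$ when $R'=R_0$, and $q\le4\eps^2$ on the support of $\Lambda$. By (\ref{support}), the reflection terms are at most $\cc\sqrt\eps\,d\Lambda$.

\emph{Additional drift.} Since $2\langle\X,\delta\rangle=q-\|\delta\|^2$, it contributes
\[
-\frac\kappa s(q^2-q\|\delta\|^2)S^{-3/4}\left(2+\frac{3q}{4S}\right)\le-\frac{5\kappa}{8s}F+\frac\cc s\|\delta\|^{5/2},
\]
where we used $2q\|\delta\|^2\le q^2+\|\delta\|^4$ and $\|\delta\|^2\le2S$.

\emph{Remaining drift.} Set $\alpha(x):=\tr a(x)+2\langle x,b(x)\rangle$ and $\mathbf v(x):=2\sigma(x)^*x$. With $\alpha_\pm:=\alpha(\X')\pm\alpha(\X)$ and $\mathbf v_\pm:=\mathbf v(\X')\pm\mathbf v(\X)$, this drift is
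\[
\mathcal A:=S^{-3/4}\left[2q\alpha_--\frac{3q^2}{4S}\alpha_++\|\mathbf v_-\|^2-\frac{3q}S\langle\mathbf v_-,\mathbf v_+\rangle+\frac{21q^2}{32S^2}\|\mathbf v_+\|^2\right].
\]
First, evaluate this function of $(\X,\X')$ at the points $(R\mathbf e,R'\mathbf e)$ of the axis. There,
\[
\alpha_-=O(|w|),\qquad\alpha_+=2D\lambda_0+O(R_0),\qquad\mathbf v_\pm=2(R'\pm R)(\sigma(0)^*\mathbf e+O(R_0)),
\]
with constants independent of $R_0$. Since $\|\sigma(0)^*\mathbf e\|^2=\lambda_0$,
\[
\mathcal A=\lambda_0w^2S^{-3/4}\left[4-\left(6+\frac{3D}2\right)y+\frac{21}8y^2+O(R_0)\right].
\]
Because $D\ge1$, the convex polynomial in $y$ is at most $-1/2$ at $y=9/10$ and at $y=2$. For $R_0$ small enough, the bracket is therefore at most $-1/4$ when $R+R'\ge3\eps$. Otherwise, the bracket is bounded, $w^2S^{-3/4}\lesssim\sqrt\eps$ and $\chi=1$.

Now, since $S\ge\eps^2$, the function $\mathcal A$ is Lipschitz on $B(0,R_0)^2$ with a constant $\lesssim\eps^{-8}$. The points $\X$ and $\X'$ are within $\xi=\eps^{D+9}$ of $R\mathbf e$ and $R'\mathbf e$. So, at $(\X,\X')$,
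\[
\mathcal A\le-\frac{\lambda_0}4w^2S^{-3/4}+\cc\sqrt\eps(\chi+\eps^D).
\]
Collecting the three terms, and using $\kappa\ge4$,
\begin{multline}\label{lyap}
d(s^{-5/4}F)+s^{-5/4}\left(\frac Fs+\frac{\lambda_0}4w^2S^{-3/4}\right)dt\\
\le\cc s^{-9/4}\|\delta\|^{5/2}dt+\cc\sqrt\eps\,s^{-5/4}\big((\chi+\eps^D)dt+d\Lambda\big)+d\M.
\end{multline}

\noindent{\bf Step 4 (conclusion).} Fix an active cell $J$. If its length is at most $\eps^2$, then its term in (\ref{hell}) vanishes by (\ref{moment}). Otherwise, set $J':=J\cap\{s\ge\eps^2\}$, let $t'$ be the right end of $J'$, and let $\E'$ be the expectation restricted to the event that $\vartheta$ has not occurred at the beginning of $J$. On this event, $\vartheta\ge t'$ and $F$ starts from $0$.

The right-hand side of (\ref{lyap}), integrated over $J'$, has $\E'$-expectation $\lesssim\eps^D$. For the first term, this is (\ref{cost}) with $\beta=5/2$. For the second one, it follows from Lemma \ref{Lcone}.(1,3) and from
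\[
\sqrt\eps\sum_{l\ge1}(l\eps^2)^{-5/4}\eps^{D+2}\lesssim\eps^D.
\]
On $J'$, by distinguishing the cases $S\ge s$ and $S<s$, and by (\ref{compare}),
\[
\frac{w^2}{s^2}\le s^{-5/4}w^2\left(\frac{S^{1/4}}s+S^{-3/4}\right)\lesssim s^{-5/4}\left(\frac Fs+w^2S^{-3/4}+\sqrt\eps\chi\right).
\]
At $t'$, (\ref{compare}) also gives $w^2/\eps^2\lesssim s^{-5/4}F+\chi$. Since $\|\delta\|\le|w|+2\xi$, we deduce from (\ref{lyap}) that
\[
\E'\int_{J'}\frac{\|\delta\|^2}{s^2}dt+\E'\frac{\|\delta_{t'}\|^2}{\eps^2}\lesssim\eps^D.
\]
On $J\setminus J'$, the measure $\Lambda$ vanishes before $\vartheta$. By (\ref{moment}) with $\beta=2$, the rest of the term of $J$ in (\ref{hell}) is at most $\E'\|\delta_{t'}\|^2/\eps^2$. So, each active cell contributes $\lesssim\eps^D$, and $\bar\hh\lesssim(1+n\eps)\eps^D$ by (\ref{fail}). With Step 1, $\bar\hh\lesssim\I_n(\eps)$.\qed

\subsection{Proof of Theorem \ref{T5}}

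Since $D>2$, one has $G_\eps(t_*/2)\asymp G_\eps(T)\asymp\eps^2$. Apply Lemma \ref{Lhit} with $n=\infty$, $\tau=t_*/2$ and a constant selection $z$. During each period $[jT,(j+1)T]$, the path visits $B(z,\cc_0\eps)$ with conditional probability $\gtrsim\eps^{D-2}$. By a union bound over an $\eps$-net, the range of the path is within Hausdorff distance $(1+\cc_0)\eps$ of the body, except with probability $\lesssim\eps^{-m}\exp(-\cc N\eps^{D-2})$. The upper bound follows by taking for $\eps$ a large multiple of $(\log(N)/N)^{1/(D-2)}$; it is trivial if this exceeds $1$.

For the lower bound, compare $\CC_h$ for $h\equiv0$ and for $h\equiv\eps$, with $\mathfrak d(0)=D$ and $\xi=\eps^{D+9}$. The two paths coincide until they enter $B(0,2\eps)$. By Lemma \ref{Lcone}.(2) with $\tau=T$, the probability of a visit to this ball during a given period is $\lesssim\eps^{D-2}$. Indeed, take $s=t=0$ for the first period, and use the Markov property with $t-s=T$ for the others. The total variation distance between the two laws is thus at most $1/2$ when $\eps$ is a small multiple of $N^{-1/(D-2)}$, and Le Cam's two-point bound gives $\mathcal R_N\gtrsim\eps$.

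\begin{thebibliography}{99}
\bibitem{B19} V.-E. Brunel. Uniform behaviors of random polytopes under the Hausdorff metric. \emph{Bernoulli} 25, 2019.
\bibitem{CMR16} C. Castaing, M.D.P. Monteiro Marques and P. Raynaud de Fitte. A Skorokhod problem governed by a closed convex moving set. \emph{J. Convex Anal.} 23, 2016.
\bibitem{CFLP16} A. Cholaquidis, R. Fraiman, G. Lugosi and B. Pateiro-L\'opez. Set estimation from reflected Brownian motion. \emph{J. R. Stat. Soc. Ser. B} 78, 1057--1078, 2016.
\bibitem{GKV26} J.G. Garrido, N. Kazi-Tani and E. Vilches. Stochastic perturbation of sweeping processes driven by continuous uniformly prox-regular moving sets. arXiv:2601.11445, 2026.
\bibitem{G26} T. Guillaume. Spectral-capacitary bounds for homological recovery from reflected Brownian trajectories. arXiv:2606.23025, 2026.
\bibitem{KS80} N.V. Krylov and M.V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 44, 1980.
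\bibitem{L90} O.V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{M24} N. Marie. Multifunction estimation in a time-discretized Skorokhod reflection problem. arXiv preprint, July 2024.
\bibitem{MS60} N. Meyers and J. Serrin. The exterior Dirichlet problem for second order elliptic partial differential equations. \emph{J. Math. Mech.} 9, 1960.
\bibitem{M77} J.J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{J. Differential Equations} 26, 1977.
\bibitem{T09} A.B. Tsybakov. \emph{Introduction to Nonparametric Estimation.} Springer, 2009.
\bibitem{VS24} A. Van Werde and J. Sanders. Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740, 2024.
\bibitem{VW85} S.R.S. Varadhan and R.J. Williams. Brownian motion in a wedge with oblique reflection. \emph{Comm. Pure Appl. Math.} 38, 1985.
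\bibitem{W11} F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. \emph{Ann. Probab.} 39, 2011.
\end{thebibliography}
\end{document}
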